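# A short proof of maximality for the lattice climber attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lattice climber attack (LCA) of Gnecco Heredia, Negrevergne and Chevaleyre targets randomized mixtures of classifiers. Their main theorem states that, for binary linear classifiers and suitable parameters, LCA fools a maximal set of classifiers. We prove maximality by following the distance from the current point to one target point, as in the analysis of the perceptron. No convergence theorem is used. If a point on a decision boundary does not count as adversarial, the proof covers every instance. If it does count, as in the original paper, the proof covers all instances outside a set of measure zero. We show that some such exception is unavoidable, since the unrestricted statement is then false.

## 1 Introduction

A small perturbation of an input can change the prediction of a classifier [1]. One proposed defense draws the classifier at random from a finite collection [2]. Evaluating such a *mixture* requires a dedicated attack, because standard ones can miss adversarial examples that are easy to find [3].

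Gnecco Heredia, Negrevergne and Chevaleyre [4] designed LCA for this purpose. It tries to add the classifiers one at a time to a pool, and runs projected gradient descent (PGD) to fool the whole pool at once. Their Theorem 2 asserts that, against binary linear classifiers, some step size and number of steps make the final pool maximal.

Their proof quotes a convergence rate for PGD to make a hinge loss small. It then deduces that the loss is zero, on the grounds that the loss takes finitely many values. But a hinge loss is continuous, so this deduction is not valid. We avoid both steps by measuring progress with a distance instead of the loss.

Our contributions are as follows.

- We prove maximality from one inequality and an induction on the rounds, with explicit parameters (Theorem 2). The complete proof is Appendix A.2.
- We show that the statement in [4] cannot be proved exactly as printed: it fails for two classifiers in the plane (Proposition 3). The cause is the treatment of points on a decision boundary. An arbitrarily small tolerance recovers a maximal pool on every instance (Corollary 4).

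For completeness, we also give a short proof of the other theorem of [4], the hardness of optimal attacks.

## 2 Preliminaries

**Notations.** We write $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ is the Euclidean norm. Fix $(x,y)\in\mathbb R^d\times\{-1,1\}$, a budget $\epsilon>0$ and $p\in\{2,\infty\}$. Let
$$B=\{z:\|z-x\|_p\le\epsilon\},\qquad R=\max_{z\in B}\|z-x\|.$$
Thus $R=\epsilon$ for $p=2$, and $R=\epsilon\sqrt d$ for $p=\infty$. Let $\Pi$ be the Euclidean projection onto $B$. For $u\in B$, convexity of $B$ gives $\langle w-\Pi(w),u-\Pi(w)\rangle\le0$, and therefore
$$\|\Pi(w)-u\|\le\|w-u\|.\tag{1}$$

**Problem setting.** The classifiers are $h_i=\operatorname{sign}f_i$ for $i\in[m]$, with $f_i$ affine. Put
$$g_i(z)=y f_i(z)=\langle a_i,z\rangle+c_i,$$
and let $L>0$ be an upper bound on all the $\|a_i\|$. A point $z$ *fools* $h_i$ if $g_i(z)<0$, and does not fool it if $g_i(z)>0$.

**Ties.** When $g_i(z)=0$, the *closed convention* says that $z$ fools $h_i$, and the *open convention* says that it does not. The maximality theorem of [4] uses the closed convention. We treat both together.

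**Mixture of classifiers.** A mixture predicts with $h_i$ with probability $q_i$. Its 0-1 loss at $z$ is the total weight of the classifiers that $z$ fools.

## 3 Attacking a mixture of classifiers

### 3.1 Vulnerability regions

As in [4], the *vulnerability region* of $\mathcal I\subseteq[m]$ is
$$V(\mathcal I)=\{z\in B: z\text{ fools }h_i\text{ for all }i\in\mathcal I\}.$$
We have $V(\emptyset)=B$, and the region shrinks as $\mathcal I$ grows.

### 3.2 Desirable properties of an attack

**Maximality.** The region $V(\mathcal I)$ is *maximal* if it is non-empty and $V(\mathcal I\cup\{j\})=\emptyset$ for every $j\notin\mathcal I$. A maximal attack returns a point of such a region.

**Optimality.** An optimal attack returns a point of $B$ with the largest 0-1 loss. The following form of [4, Theorem 1] explains why one settles for maximality.

**Theorem 1 (Hardness of attacking linear classifiers).** *Fix any rational $\epsilon>0$. The input is a labeled point, a uniform mixture of classifiers $z\mapsto\mathbf 1\{\langle\theta_i,z\rangle+b_i\ge0\}$, and a number $\beta>0$. It is NP-hard to decide whether some point of $B$ has 0-1 loss at least $\beta$.*

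The idea is to let each classifier compare two coordinates. A set of comparisons can be satisfied together exactly when it contains no cycle. The proof is in Appendix A.1.

## 4 LCA attack

### 4.1 Binary linear classifiers

We recall the two components of the attack of [4].

**Intersection finder.** To fool a non-empty set $\mathcal J$, LCA descends the averaged reverse hinge loss
$$SRH(\mathcal J,z)=\frac1{|\mathcal J|}\sum_{i\in\mathcal J}\max(g_i(z),0).$$
Let $A\subseteq\mathcal J$ index the classifiers that $z$ does not fool. One step of PGD replaces $z$ by
$$z^+=\Pi(z-\eta v),\qquad v=\frac1{|\mathcal J|}\sum_{i\in A}a_i.\tag{2}$$
Here $v$ is a subgradient of $SRH(\mathcal J,\cdot)$ at $z$. So (2) is the projected subgradient step on which the proof in [4] relies, and we use it for both values of $p$.

**Navigation mechanism.** Each classifier is tried once, and it stays in the pool if PGD succeeds.

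> **Algorithm 1: LCA for binary linear classifiers [4]**
>
> 1. Set $\mathcal I=\emptyset$ and $z=x$.
> 2. For $k=1,\dots,m$:
>    - Put $\mathcal J=\mathcal I\cup\{k\}$. Starting from $z$, apply (2) $T$ times to obtain $\hat z$.
>    - If $\hat z\in V(\mathcal J)$, set $\mathcal I=\mathcal J$ and $z=\hat z$.
> 3. Return $z$.

Under the closed convention, the test $\hat z\in V(\mathcal J)$ is exactly the test $SRH(\mathcal J,\hat z)=0$ of [4].

**Climbing the semi-lattice.** An intersection finder that never fails would produce the pools $\mathcal G_0=\emptyset$ and
$$\mathcal G_k=\begin{cases}\mathcal G_{k-1}\cup\{k\}&\text{if }V(\mathcal G_{k-1}\cup\{k\})\ne\emptyset,\\ \mathcal G_{k-1}&\text{otherwise.}\end{cases}$$
Write $\mathcal G=\mathcal G_m$. By construction, $V(\mathcal G)\neq\emptyset$. Consider the condition
$$\text{some }u\in B\text{ satisfies }g_i(u)<0\text{ for all }i\in\mathcal G.\tag{H}$$
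Under the open convention, (H) only says that $V(\mathcal G)\ne\emptyset$, so it always holds.

**Theorem 2 (Maximality of LCA).** *Take any mixture of binary linear classifiers, in any order, any $\epsilon>0$ and any $(x,y)$. Under the closed convention, assume (H). Then there exist $T$ and $\eta$ for which Algorithm 1 returns a point of a maximal vulnerability region, namely $V(\mathcal G)$.*

*Explicitly, let $u\in B$ and $\gamma>0$ satisfy $g_i(u)\le-\gamma$ for all $i\in\mathcal G$. It suffices that*
$$0<\eta\le\frac{\gamma}{L^2},\qquad T>\frac{mR^2}{\eta\gamma}.\tag{3}$$

Intuitively, every classifier of $\mathcal G$ that is not yet fooled pushes the current point towards $u$. Each such step lowers the squared distance to $u$ by at least a fixed amount, so only finitely many can occur. The same $u$ serves in all rounds. The proof is in Appendix A.2.

### 4.2 The role of ties

This subsection uses the closed convention, and none of it is needed to prove Theorem 2. The proofs are in Appendix A.3.

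**Proposition 3.**

*(a) Fix $x$, $\epsilon$ and the vectors $a_i$. Then (H) holds for all $(c_1,\dots,c_m)$ outside a closed set of Lebesgue measure zero.*

*(b) There is an instance with $d=m=p=2$ on which Algorithm 1 misses every maximal region, whatever $T$ and $\eta$ are.*

Thus (H) cannot be dropped. When it fails, the maximal pool can still be identified exactly.

**Corollary 4.** *For every instance there is $\tau_0>0$ such that the following holds for $0<\tau<\tau_0$. Run Algorithm 1 on the functions $g_i-\tau$, with parameters satisfying (3) for $\gamma=\tau$. The final pool is the maximal set $\mathcal G$ of the original instance, and the output $z$ satisfies $g_i(z)\le\tau$ for all $i\in\mathcal G$.*

**Choice of parameters.** The choice $T>\epsilon^2m^2$, $\eta=\epsilon/\sqrt T$ made in [4] can fail even when (H) holds and $L=1$. Take $B=[-1,1]$, $g_1(z)=0.6-z$, $g_2(z)=z-0.61$, $T=9$ and $\eta=1/3$. The first round stops at $2/3$. The second alternates between $1/2$ and $2/3$, and never enters $V(\{1,2\})=[0.6,0.61]$.

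## 5 Related work

**Attacking a mixture of classifiers.** Perdomo and Singer [5] proposed PGD on reverse hinge losses. Their Theorem 3 guarantees a loss within any positive precision of the minimum. The proof in [4] has three parts: this convergence rate (see also [6, Theorem 3.2]), the passage from small loss to zero loss, and a greedy argument. The main text of the later conference version [7] also rests maximality on [5]. We know of no other proof.

We keep the greedy argument, whose navigation rule is related in [4] to that of Gunopulos, Mannila and Saluja [8]. From the convergence analysis we keep only its first line, the expansion of a squared distance. No bound on the loss, averaging of iterates or rounding to zero is needed.

**Relation with the perceptron.** The idea behind our inequality is classical. It is the perceptron mistake bound [9], in the distance form due to Ridgway and presented by Block and Levin [10]. The closest recent statement is that of Bauschke and Tung [11, Proposition 2.1 and Corollary 2.4]. They prove finite termination for strictly feasible convex inequalities, and show that it can fail without strict feasibility.

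Their method corrects one violated constraint at a time and has no projection. Lemma 5 below is the same estimate for the projected, simultaneous step (2). What we add is its use for LCA, with one target point for the whole climb, and the correction of the statement.

**Hardness.** The hardness proof in [4] reduces from the maximum feasible subsystem problem [12], and needs a budget large enough to meet every cell of a hyperplane arrangement. We use the known encoding of feedback arc sets by difference constraints, described for example in [13], scaled to fit in any ball.

## 6 Conclusion

In the binary linear setting, the inner loop of LCA is a projected perceptron, and maximality follows by tracking its distance to one point. Under the open convention this needs no hypothesis. Under the closed convention it needs a generic condition that cannot be dropped.

## A Proofs

### A.1 Hardness of attacking linear classifiers

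*Proof of Theorem 1.* The following problem is NP-complete [14]: given a digraph on $[n]$ with $m$ arcs and an integer $k<m$, decide whether deleting at most $k$ arcs makes it acyclic.

Take $x=0\in\mathbb R^n$ with label $0$. To each arc $(i,j)$ attach the classifier $\mathbf 1\{z_j-z_i-\epsilon/n^2\ge0\}$.

The coordinates of a point $z$ increase strictly along every arc whose classifier it fools. These arcs therefore form an acyclic set.

Conversely, an acyclic set of arcs has a topological numbering $r:[n]\to[n]$. The point $z_i=\epsilon\, r(i)/n^2$ fools all its classifiers, and $\|z\|_p\le\|z\|_1\le\epsilon$.

Hence a loss of at least $\beta=(m-k)/m$ is attainable exactly when the answer for the digraph is yes. $\square$

### A.2 Maximality of LCA

**Lemma 5.** *Let $\emptyset\ne\mathcal J\subseteq[m]$, and let $u\in B$ satisfy $g_i(u)\le-\gamma<0$ for all $i\in\mathcal J$. Let $0<\eta\le\gamma/L^2$. The step (2) fixes every point of $V(\mathcal J)$, and for every other $z\in B$,*
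$$\|z^+-u\|^2\le\|z-u\|^2-\frac{\eta\gamma}{m}.$$

*Proof.* If $z\in V(\mathcal J)$, then $A$ is empty and $z^+=z$. Otherwise $s=|A|/|\mathcal J|$ lies in $[1/m,1]$. Each $i\in A$ has $g_i(z)\ge0$, so
$$\langle a_i,z-u\rangle=g_i(z)-g_i(u)\ge\gamma.$$
Hence $\langle v,z-u\rangle\ge s\gamma$, while $\eta\|v\|^2\le\eta s^2L^2\le s\gamma$. By (1),
$$\|z^+-u\|^2\le\|z-u\|^2-2\eta\langle v,z-u\rangle+\eta^2\|v\|^2\le\|z-u\|^2-\eta s\gamma.\qquad\square$$

*Proof of Theorem 2.* The non-empty region $V(\mathcal G)$ is maximal, because for $j\notin\mathcal G$,
$$V(\mathcal G\cup\{j\})\subseteq V(\mathcal G_{j-1}\cup\{j\})=\emptyset.$$

By (H), there are $u$ and $\gamma$ as in the statement. Take $\eta$ and $T$ as in (3). We show by induction that, after round $k$,
$$\mathcal I=\mathcal G_k,\qquad z\in V(\mathcal G_k),\qquad\|z-u\|\le R.$$
This holds for $k=0$. Round $k$ tests $\mathcal J=\mathcal G_{k-1}\cup\{k\}$.

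- If $V(\mathcal J)=\emptyset$, the test fails, nothing changes, and $\mathcal G_k=\mathcal G_{k-1}$.
- Otherwise $\mathcal J=\mathcal G_k\subseteq\mathcal G$, so Lemma 5 applies and no step increases the distance to $u$. If all $T$ steps started outside $V(\mathcal J)$, we would have $\|\hat z-u\|^2\le R^2-T\eta\gamma/m<0$. So the iterates reach $V(\mathcal J)$ and stay there, and the test succeeds.

Taking $k=m$ proves the theorem. $\square$

### A.3 Ties

For non-empty $\mathcal J\subseteq[m]$, put
$$\mu(\mathcal J)=\min_{z\in B}\max_{i\in\mathcal J}g_i(z).$$
The minimum exists because $B$ is compact. Under the closed convention, $V(\mathcal J)\ne\emptyset$ if and only if $\mu(\mathcal J)\le0$.

*Proof of Proposition 3.* (a) Condition (H) can fail only if $\mathcal G\ne\emptyset$ and $\mu(\mathcal G)=0$. Each $\mu(\mathcal J)$ is continuous in $(c_1,\dots,c_m)$, and it increases by $t$ when $t$ is added to every $c_i$. Its zero set is therefore closed and meets each line parallel to $(1,\dots,1)$ once. By Fubini's theorem this set has measure zero. Take the union over the finitely many $\mathcal J$.

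(b) Let $x=0$, $\epsilon=1$ and
$$g_1(z)=\tfrac12-z_1-z_2,\qquad g_2(z)=1-z_1.$$
The only maximal region is $V(\{1,2\})=\{(1,0)\}$. Every step adds a non-negative combination of $(1,1)$ and $(1,0)$ to the current point, and the projection then multiplies the result by a positive number.

Suppose that the algorithm returns $(1,0)$. The first round stays on the diagonal, so this point comes from the second round.

- If the first round succeeded, the second starts with $z_2>0$. Every step preserves this inequality, a contradiction.
- If the first round failed, the second starts at $0$ with $\mathcal J=\{2\}$ and moves by at most $\eta$ per step. Hence $T\eta\ge1$. But the first round adds $\eta(1,1)$ until $h_1$ is fooled, and any projection lands at $(1,1)/\sqrt2$, which fools $h_1$. With $T\eta\ge1$ the first round therefore succeeds, a contradiction. $\square$

The example is not an artifact of our reading of PGD. The same argument applies to any choice of subgradient at the kinks, and to any schedule of positive step sizes shared by the rounds. It also applies if PGD outputs a fixed weighted average of its iterates: since $(1,0)$ is an extreme point of $B$, every iterate of positive weight would have to equal it.

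*Proof of Corollary 4.* Let $\tau_0$ be the smallest positive value among the $\mu(\mathcal J)$, or $1$ if there is none. For $0<\tau<\tau_0$, we have $\mu(\mathcal J)\le\tau$ if and only if $\mu(\mathcal J)\le0$. So replacing $g_i$ by $g_i-\tau$ does not change which regions are non-empty, and it leaves $\mathcal G$ unchanged. Any $u$ in the original region $V(\mathcal G)$ satisfies $g_i(u)-\tau\le-\tau$ for all $i\in\mathcal G$. Apply Theorem 2 with $\gamma=\tau$. $\square$
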